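# Suppression for general (α, k)-anonymity and the continued fraction of α

Claude

*Autonomous unpublished manuscript*

**Abstract** In the general (α, k)-anonymity model of Wong, Li, Fu and Wang, every equivalence class has at least k tuples and no sensitive value has frequency above α in any class. We study how well the minimum number of suppressions can be approximated when the quasi-identifier is one attribute. The answer depends on the arithmetic of α = p/q. Write α = [0; a₁, …, aₘ] with m odd, and let A(α) = max{1, a₃, a₅, …, aₘ}. We prove that ratio cA(α) ln(1/α) is NP-hard to achieve for k ≤ 1/α, and that additive error c(q + k)/α is NP-hard to achieve, where c > 0 is an absolute constant. These bounds hold along every efficiently computable sequence of parameters whose ℓ-th term has 1/α within 1 of ℓ and has q and k polynomial in ℓ. We also give a polynomial-time algorithm with ratio O(A(α)/α²) and additive error O((q + k)/α) for all parameters. Along these sequences, the best additive error is thus determined up to a constant, and the best ratio up to a factor O(1/α²).

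**Keywords:** anonymity, data publishing, local recoding, hardness of approximation, continued fractions

## 1 Introduction

A published table should not allow anyone to infer a person's sensitive value with high confidence. The (α, k)-anonymity model of Wong, Li, Fu and Wang [12] bounds this confidence by α. In its general form [12, Section 6.1], all values of the sensitive attribute are protected.

For example, let α = 0.4 and k = 2. In Table 1(a), the patient with postcode 2002 is exposed. Suppressing three postcodes gives Table 1(b), in which no illness has frequency above 0.4 in a class. Fewer suppressions do not suffice, because a class needs at least three tuples.

| (a) Postcode | Illness | (b) Postcode | Illness |
|---|---|---|---|
| 1001 | HIV | 1001 | HIV |
| 1001 | flu | 1001 | flu |
| 1001 | fever | 1001 | fever |
| 1001 | HIV | * | HIV |
| 1001 | flu | * | flu |
| 2002 | asthma | * | asthma |

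**Table 1** (a) A Raw Data Set and (b) an Optimal (0.4, 2)-Anonymization

Wong et al. prove that optimal local recoding is NP-hard and give two heuristics for it. They argue that a probability α is easier to set than the integer l of l-diversity, whose frequency version is the case α = 1/l. We ask how good any efficient replacement for these heuristics can be, and whether the freedom to choose α has a computational price.

It has a large price, even for one quasi-identifier attribute. The price is measured by the quantity A(α) defined in the abstract, which is large when α lies slightly *above* a simpler fraction. For example,

0.049999 = [0; 20, 2499, 1, 18, 1] and 0.050001 = [0; 19, 1, 2499, 19, 1]

have A = 1 and A = 2499 respectively.

The closest earlier algorithm is due to Xiao, Yi and Tao [13]. They give an l-approximation for the number of suppressed tuples under l-diversity, which is our problem with α = 1/l and k ≤ l. We show that no guarantee depending only on the magnitude of α, such as a polynomial in 1/α, extends to arbitrary thresholds (Theorems 1 and 4).

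The closest earlier lower bound is due to Dondi, Mauri and Zoppis [7]. They show that l-diversity cannot be approximated within c ln l, even on two columns. This is the strongest published inapproximability factor that we know for the problem. Theorem 1 multiplies it by A(α), which can be as large as n^{1−ε} on tables with n tuples. See [10] for further complexity results.

Fair clustering has similar constraints but different objectives. Linear programs are rounded by network flow in [1, 3], with a small violation of the frequency bounds. Our algorithm also ends with a flow, but it must meet the bounds exactly. Divisibility of cluster sizes under exact proportions is used in [4], and it underlies the simpler of our two constructions.

**Our Contributions:**

- For one quasi-identifier attribute, we prove NP-hardness of ratio cA(α) ln(1/α) when k ≤ 1/α, and of additive error c(q + k)/α. Both results hold along every parameter sequence of the kind described in the abstract (Theorems 1 and 3).
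- Along such sequences with k ≤ 1/α and A(α) > 2/c, it is NP-hard to tell whether a fraction 2/A(α) of the tuples suffices or a constant fraction must be suppressed (Theorem 2).
- We give a polynomial-time algorithm with ratio 64A(α)/α² and additive error 20(q + k)/α (Theorem 5). Unless FPT = W[1], the exponent of A(α) cannot be lowered, even with any computable dependence on 1/α in the ratio and in the leading factor of the running time (Theorem 4).

The lower bounds need 1/α to grow, since the problem is polynomial when 1/α is bounded (Theorem 6).

## 2 Problem Definition

A data set has n tuples, one quasi-identifier attribute and one sensitive attribute. The input also contains an integer k ≥ 1 and a fraction α = p/q in lowest terms, with 0 < α < 1.

**Definition 1 (Valid Set)** A set E of tuples is *valid* if |E| ≥ k and each sensitive value occurs at most α|E| times in E.

This is the requirement of [12, Definitions 10–12]. Unlike the single-value requirement of [12, Definition 5], it has no ceiling.

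**Definition 2 (Anonymization)** The *blocks* Q₁, Q₂, … are the maximal sets of tuples with equal quasi-identifier. An *anonymization* keeps a subset Pᵢ of each Qᵢ and suppresses the quasi-identifier on the set R of all other tuples. The nonempty sets among R, P₁, P₂, … are its *classes*, and they must be valid. Its *cost* is |R|, and its *distortion ratio* is |R|/n. The minimum cost is OPT.

A disjoint union of valid sets is valid. So an anonymization exists exactly when the whole data set is valid, which we assume throughout.

**Definition 3 (The Parameter A)** Let [0; a₁, …, aₘ] be the unique continued fraction of α with m odd. Then A = A(α) = max{1, a₃, a₅, …, aₘ}.

For example, for integers ℓ ≥ 2 and a ≥ 1,

$$\frac1{\ell-1/(a+1)}=[0;\ell-1,1,a],\qquad \frac1{\ell+1/(a+1)}=[0;\ell,a,1].\tag{1}$$

The first threshold has A = a, and the second has A = 1.

**Definition 4 (Slack)** A point z = (s, h) of the plane has *size* |z| = s, *height* ht(z) = h and *slack* δ(z) = αs − h. All three are linear functions of z and may be negative.

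Let L = ⌊1/α⌋, and let C be the cone {(s, h) : Lh ≤ s ≤ (L + 1)h}. Points of C have nonnegative coordinates. Both our lower and upper bounds use the classical Stern–Brocot approximation of α.

**Definition 5 (Descent)** Start with u = (L + 1, 1) and v = (L, 1). At each stage write μ = δ(u) and ν = −δ(v). While ν > 0, replace v by v + u if ν ≥ μ (a *v-step*), and replace u by u + v otherwise.

**Lemma 1 (Descent Properties)** *The following hold at every stage.*

*(a) The points u and v form a basis of ℤ², and μ|v| + ν|u| = 1.*

*(b) Both lie in C and have height at least 1. Every later value of v equals v plus a nonnegative combination of u and v.*

*(c) We have μ > 0, 0 ≤ ν < α, |v| ≤ q and |u| ≤ q + 1. The descent ends with v = (q, p).*

*(d) The maximal runs of v-steps have lengths a₃, a₅, …, aₘ. At the start of a run of length a, we have |v| < |u|, ht(v) ≤ ht(u) and aμ ≤ ν < (a + 1)μ.*

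**Proof:** The expression in (a) equals the determinant |u|ht(v) − |v|ht(u). It is 1 initially and is preserved by each step. Part (b) follows by induction.

Initially μ > 0 and 0 ≤ ν < α. Each step preserves these inequalities and decreases the positive integer q(μ + ν), so the descent ends. The final v is primitive by (a) and has slack zero, so it is (q, p). If there are no steps, then |u| = q + 1. Otherwise the last step is a v-step, and |u| < q. This proves (c).

If α = 1/L, there are no runs. Otherwise the descent is Euclid's algorithm by repeated subtraction on (1, α), entered after its first a₁ + 1 subtractions. The run lengths of that algorithm are the partial quotients, and resolving the final tie by a v-step makes their number odd. A run of v-steps has length ⌊ν/μ⌋. It starts at the initial pair or just after u was replaced by u + v. This proves (d). □

## 3 Lower Bounds

We prove hardness for prescribed thresholds, rather than only for thresholds chosen by a reduction.

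**Definition 6 (Schedule)** A *schedule* is a sequence of parameters (α_ℓ, k_ℓ), ℓ ≥ 2, with |1/α_ℓ − ℓ| ≤ 1. The numerator and denominator of α_ℓ, and the integer k_ℓ, must be computable in unary in time polynomial in ℓ. The problem *on a schedule* is its restriction to inputs with these parameters.

There is one absolute constant 0 < c < 1 for which Theorems 1–3 hold.

**Theorem 1** *On every schedule with k_ℓ ≤ 1/α_ℓ, it is NP-hard to approximate OPT within a factor cA(α) ln(1/α).*

**Theorem 2** *On every schedule with k_ℓ ≤ 1/α_ℓ and A(α_ℓ) > 2/c, it is NP-hard to distinguish OPT ≤ 2n/A(α) from OPT ≥ cn.*

**Theorem 3** *On every schedule, it is NP-hard to approximate OPT within additive error c(q + k)/α.*

**Theorem 4** *Let ε > 0 and let f be computable. Unless FPT = W[1], no algorithm with running time f(⌈1/α⌉) times a polynomial in the input size has ratio f(⌈1/α⌉)A(α)^{1−ε}, even for k = 2.*

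### 3.1 Covering Problems and Pieces

A *cover instance* consists of vectors g₁, …, g_N and a demand g₀, all in {0, …, W}^M with W ≥ 1. A *cover* is a set J ⊆ {1, …, N} with ∑_{i∈J} gᵢ ≥ g₀ in every coordinate. We assume that {1, …, N} is a cover, and write τ for the least size of a cover. Set cover and vertex cover are instances with W = 1.

We use two known results. For some absolute constant γ > 0, the following problems are NP-hard, where 1 ≤ K ≤ N is part of the input.

- SET COVER [6, 11]: given N sets over M elements, distinguish τ ≤ K from τ ≥ γK ln(N + M).
- VERTEX COVER [5]: given a cubic graph with N vertices and M = 3N/2 edges, distinguish τ ≤ K from τ ≥ K + γN.

Our data sets have *special* sensitive values σ₀, …, σ_M. Every other value occurs only once. Let n_j(E) be the number of occurrences of σ_j in a set E of tuples.

**Definition 7 (Type and Defect)** The *type* of E is (|E|, n₀(E)). The height and slack of E are those of its type. The *defect* of E is the vector with coordinates n₀(E) − n_j(E), for 1 ≤ j ≤ M.

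All these quantities are additive over disjoint unions. To build a *piece* of a given type and defect, we take the prescribed numbers of special values and fill the remaining places with new values. This is possible when the prescribed numbers are nonnegative and their sum is at most the size.

**Lemma 2** *(a) A set with size at least k, positive height, nonnegative slack and nonnegative defect is valid.*

*(b) If the whole data set has slack less than 1, then every class of every anonymization has nonnegative slack and nonnegative defect.*

**Proof:** In (a), each value occurs at most n₀(E) ≤ α|E| times. In (b), validity gives every class nonnegative slack. The slacks sum to less than 1, so n₀(E) = ⌊α|E|⌋ for every class E. No value can occur more often than this. □

### 3.2 The Two Constructions

The main construction turns a large partial quotient into a budget on the number of blocks that may be altered. Within the budget, altering a block is cheap. Each further block costs about a times as much. We borrow the words *trunk* and *stub* from [12] for the part of a block that is kept and the part that is passed on.

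**Lemma 3 (Budget)** *Let a be one of a₃, a₅, …, aₘ, and let u, v be the pair at the start of the corresponding run. Take a cover instance and an integer 1 ≤ K ≤ N such that*

$$W\le a,\qquad k\le 1/\alpha,\qquad 1/\alpha\ge\max\{3(M+1),\ 3K+N/a\}.$$

*One can construct, in time polynomial in its size, a valid data set with Na|u| ≤ n ≤ 5Na|u| ≤ 5Nq such that*

*(a) if τ ≤ K, then OPT ≤ (3W − 1)K|u|;*

*(b) OPT ≥ a(τ − K)|u|.*

**Proof:** Let b = ⌈ν/μ⌉, so a ≤ b ≤ a + 1. For 1 ≤ i ≤ N, block Qᵢ is the union of two pieces:

- a *stub* of type v + (W − 1)u and defect gᵢ;
- a *trunk* of type (b − W + 1)u and defect 0.

Thus Qᵢ has type v + bu, and its slack bμ − ν lies in [0, μ). We add a *seed* of type K(2Wu − v) and defect −g₀. Each seed tuple has its own quasi-identifier. A single tuple is not valid, so every anonymization suppresses the seed.

We check that the pieces exist. Stubs have height at least W. The types of stubs and trunks lie in C, so their sizes are at least M + 1 times their heights. By Lemma 1(d), each special value occurs between 0 and 3KW·ht(u) times in the seed. The size of the seed is at least

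$$KW|u|\ge KW\,\mathrm{ht}(u)/\alpha\ge 3(M+1)KW\,\mathrm{ht}(u).$$

So the seed exists too.

Each Qᵢ has between a|u| and (a + 2)|u| tuples, and the seed has at most 2Na|u|. Also a|u| ≤ q, because v + au occurs in the descent. This gives the bounds on n.

The total slack is nonnegative. Since Wμ ≤ aμ ≤ ν < α, it is at most

$$N\mu+K(2W\mu+\nu)\le(N/a+3K)\nu<1.$$

Hence Lemma 2(b) applies. Note also that positive height and nonnegative slack imply size at least 1/α ≥ k. By Lemma 2(a), the trunks, the blocks Q₁, …, Q_N and the whole data set are valid.

(a) Extend a minimum cover to a cover J of size K. Suppress the seed and the stubs of the blocks in J. The suppressed set has type (3W − 1)Ku and defect ∑_{i∈J} gᵢ − g₀ ≥ 0, so it is valid.

(b) Fix an anonymization, and let J be the set of i ≤ N with Pᵢ ≠ Qᵢ. The seed and the blocks in J together form a union of classes. By Lemma 2(b), this union has nonnegative defect. Hence J is a cover, and |J| ≥ τ.

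By Lemma 1(a), the type of any set E is uniquely x(E)u + y(E)v with integer coefficients. The function y is additive. It equals 1 on each of Q₁, …, Q_N and −K on the seed.

Suppose that a class E has y(E) ≥ 1. Its slack is nonnegative, so x(E) ≥ y(E)ν/μ. In particular x(E) ≥ b and x(E) ≥ a·y(E). Therefore

$$|E|\ge|v+bu|\qquad\text{and}\qquad |E|\ge a\,y(E)\,|u|.\tag{2}$$

For i ∈ J we have |Pᵢ| < |v + bu|, so y(Pᵢ) ≤ 0 by the first inequality. Additivity now gives y(R) ≥ |J| − K ≥ τ − K. If τ > K, the second inequality proves (b). Otherwise (b) is trivial. □

For example, α = 0.4 gives u = (3, 1) and v = (2, 1). With σ₀ = HIV, the first block of Table 1 has type v + u. It keeps a trunk of type u and gives up a stub of type v.

**Lemma 4 (Divisibility)** *Take a cover instance with W = 1, any k, and any α with 1/α ≥ 2(M + 1). Let w = ⌈k/q⌉(q, p). One can construct, in time polynomial in its size, a valid data set with n = (N + 1)|w| and OPT = (τ + 1)|w|.*

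**Proof:** Let Qᵢ have type w and defect gᵢ. Add a seed of type w and defect −g₀, again with distinct quasi-identifiers. Each special value occurs between 0 and 2ht(w) times in a piece, and 2(M + 1)ht(w) ≤ |w|. So the pieces exist.

The total slack is zero, so every class has slack zero. The size of a class is therefore a multiple of q. It is also at least k, and hence at least |w|. Thus each Qᵢ is kept whole or suppressed whole. By Lemma 2, such a choice is an anonymization exactly when the suppressed blocks form a cover. □

### 3.3 Proofs of the Lower Bounds

For Theorems 1–3, we use the term of the schedule with index ℓ = 4(N + M) + 1. Then

$$4(N+M)\le1/\alpha\le4(N+M)+2.$$

The conditions on 1/α in Lemmas 3 and 4 hold, and both constructions take polynomial time. We take c sufficiently small in terms of γ.

**Proof of Theorem 1:** Reduce from SET COVER, and put ρ = γ ln(N + M). Then ρ ≥ (γ/4) ln(1/α). We may assume ρ ≥ 2, since instances of bounded size can be solved directly.

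If α is not a unit fraction, apply Lemma 3 with a = A. The two cases give OPT ≤ 2K|u| and OPT ≥ A(ρ − 1)K|u|. The gap is at least Aρ/4.

If α is a unit fraction, then A = 1, and Lemma 4 gives a gap of at least (ρK + 1)/(K + 1) ≥ ρ/2. □

**Proof of Theorem 2:** Since A > 1, we can apply Lemma 3 with a = A to VERTEX COVER. If τ ≤ K, then OPT ≤ 2N|u| ≤ 2n/A. If τ ≥ K + γN, then OPT ≥ γAN|u| ≥ γn/5. □

**Proof of Theorem 3:** Apply Lemma 4 to VERTEX COVER. Here 1/α ≤ 10N + 2 ≤ 11N and |w| ≥ (q + k)/2. The bounds on OPT in the two cases differ by at least γN|w| ≥ γ(q + k)/(22α). □

**Proof of Theorem 4:** Reduce from MULTICOLORED CLIQUE, which is W[1]-hard [8]. It asks whether a graph with κ given vertex classes has a clique with one vertex in each class. Number the vertices of each class by distinct integers in {0, …, W}, with W ≥ 1 at most the number of vertices.

Make one vector for each vertex and for each edge between two classes. Put K = κ + κ(κ − 1)/2, and use the following M = K + 2κ(κ − 1) coordinates. Unspecified entries are zero.

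- Each class, and each unordered pair of classes, has a coordinate of demand 1. Its vertices, or its edges, have entry 1 there.
- Each ordered pair (i, j) of distinct classes has two coordinates of demand W. Vertex x of class i has entries (x, W − x). An edge between classes i and j whose end in class i is x′ has entries (W − x′, x′).

A cover of size at most K has exactly one vertex per class and one edge per pair. The coordinates of the second kind then force x = x′. So a cover of size at most K exists exactly when the clique exists. If the whole family is not a cover, we answer no. Otherwise K ≤ N.

Put ℓ = 3(M + 1) + 3K + 2, which depends only on κ. We may take ε rational. Let a be the least integer with a ≥ max{N, W} and a^ε > 3WKf(ℓ), and let α = 1/(ℓ − 1/(a + 1)). Then ⌈1/α⌉ = ℓ, and A = a by (1). Lemma 3 applies with k = 2 and |u| = ℓ. The size of the data set is a computable function of κ times a polynomial in the size of the graph.

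If the clique exists, the supposed algorithm returns cost at most f(ℓ)a^{1−ε}·3WK|u| < a|u|. Otherwise OPT ≥ a|u|. This decides the instance in fixed-parameter time. □

## 4 Local-Recoding

We now show that the additive lower bound is tight, and that A(α) is the only obstacle to a ratio polynomial in 1/α.

### 4.1 Approximation Algorithm

The algorithm first solves a linear program in which only a few blocks have an undecided size. It then rounds these sizes, and finally chooses the tuples by a flow. The first step combines Balas's formulation of a union of polytopes [2] with a standard count of fractional variables at a vertex, as in [9]. The main work is the second step, because ordinary rounding may give a class negative slack.

Write z(s) = (s, ⌊αs⌋) and F = 4/α. For an integer r ≥ 1/α, which will be our guess for OPT, put

$$\Lambda=\min\{3q,\ (A+2)Fr\}.$$

**Lemma 5 (Rounding)** *Suppose that at most F points z̄ᵢ have an integer sum. Suppose that each z̄ᵢ is given as a convex combination of points z(s), with the integers s in an interval of length r. In polynomial time one can find integer points z′ᵢ such that, with Δᵢ = z̄ᵢ − z′ᵢ,*

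*(a) 0 ≤ δ(z′ᵢ) < 2;*

*(b) Δᵢ ∈ C and |Δᵢ| ≤ Λ;*

*(c) δ(z(r)) + ∑ᵢ δ(Δᵢ) ≥ 0.*

**Proof:** Run the descent until ν = 0 or |u| + |v| > r. Then |v| ≤ r and |u| ≤ r + 1 ≤ Fr. If ν > 0, then 1/α is not an integer, so L + 1 ≤ r and |u| ≤ r. In this case Lemma 1(a) gives

$$\mu+\nu\ge1/r.\tag{3}$$

We claim that an integer point xu − yv with size in [−r, r] and nonnegative slack has x ≥ 0 and yν ≥ 0. Its slack is xμ + yν, so the claim is clear if ν = 0. Suppose ν > 0. If x < 0, then y > 0, and the size is at most −|u| − |v| < −r. If y < 0, then x > 0, and the size exceeds r. This proves the claim.

Among the points in the combination for z̄ᵢ, let z°ᵢ have the least slack. Apply the claim to the difference between each of these points and z°ᵢ, and average. We obtain

$$\bar z_i=z_i^\circ+x_iu-y_iv,\qquad x_i\ge0,\quad y_i\nu\ge0.$$

Write {x} for the fractional part of x. The sum of the z̄ᵢ is an integer point, and u, v is a basis. Hence Y = ∑ᵢ{yᵢ} is a nonnegative integer.

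If Y = 0, let v′ = 0. Otherwise let v′ be the first value of v in the descent, from the present stage on, with −δ(v′) ≤ (μ + ν)/F. In both cases put ν′ = −δ(v′), and define

$$z_i'=z_i^\circ+\lfloor x_i\rfloor u-\lfloor y_i\rfloor v-v'.$$

Then Δᵢ = {xᵢ}u − {yᵢ}v + v′.

(a) We have δ(z′ᵢ) = δ(z°ᵢ) + ⌊xᵢ⌋μ + ⌊yᵢ⌋ν + ν′. Each term is nonnegative, and the sum is at most δ(z̄ᵢ) + ν′ < 2.

(b) By Lemma 1(b), Δᵢ is a nonnegative combination of u and v, so it lies in C. Its size is at most |u| + |v′| ≤ 2q + 1 ≤ 3q.

It remains to show that |v′| ≤ (A + 1)Fr. This is clear if v′ is 0 or v. Otherwise ν > 0, and v′ arose by a v-step from a pair u″, v″ with

$$-\delta(v'')>(\mu+\nu)/F\ge1/(Fr),$$

by (3). Lemma 1(a) gives |u″| < Fr. By Lemma 1(d), the run containing this step starts at a point of size less than |u″| and adds u″ at most A times. So |v′| ≤ (A + 1)|u″|, as required.

(c) If Y = 0 or ν = 0, then ν′ = 0 and every δ(Δᵢ) is nonnegative. Otherwise Y ≥ 1, and

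$$\sum_i\delta(\Delta_i)\ge Y\nu-F\nu'\ge\nu-(\mu+\nu)=-\mu.$$

By the claim, z(r) = xu − yv with integers x, y ≥ 0. Its size is positive, so x ≥ 1 and δ(z(r)) ≥ μ. This proves (c).

Each run of the descent, or the part of it that we need, can be carried out by division. So the procedure takes polynomial time. □

From now on, we identify a set of tuples with its vector of counts, indexed by the sensitive values σ. For a real vector P, we write |P| for the sum of its entries. The next lemma shows that a rounded point can be realized inside its block.

**Lemma 6 (Splitting)** *Let P be a nonnegative real vector with |P| = s and entries at most h. Let (s, h) = (s′, h′) + (d, e), where (d, e) ∈ C and (s′, h′) is an integer point with nonnegative height and slack. Then there is a vector 0 ≤ P′ ≤ P with ⌈h′/α⌉ ≤ |P′| ≤ s′ such that the entries of P′ are at most h′ and those of P − P′ are at most e.*

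**Proof:** Put t = ⌈h′/α⌉, so Lh′ ≤ t ≤ min{s′, (L + 1)h′}. We must choose

$$\max\{0,P(\sigma)-e\}\le P'(\sigma)\le\min\{P(\sigma),h'\}.$$

Each of these intervals is nonempty. It suffices to show that the lower endpoints sum to at most s′ and the upper endpoints sum to at least t.

Suppose j entries of P exceed e. The lower endpoints sum to at most min{jh′, s − je}. If j ≤ L, then jh′ ≤ s′. If j ≥ L + 1, then s − je ≤ s − d = s′.

Suppose j entries of P exceed h′. The upper endpoints sum to at least max{jh′, s − je}. If j ≥ L + 1, then jh′ ≥ t. If j ≤ L, then s − je ≥ s − d ≥ t. □

**The Linear Program:** Guess integers r and H with max{k, 1/α} ≤ r ≤ n and 0 ≤ H ≤ n. Call an integer s *allowed* for block i if |Qᵢ| − r ≤ s ≤ |Qᵢ| and either s = 0 or s ≥ k. For each allowed s, introduce a weight λ_{is} ≥ 0 and a vector X_{is}. The constraints of block i are

$$\sum_s\lambda_{is}=1,\qquad |X_{is}|=s\lambda_{is},\qquad 0\le X_{is}(\sigma)\le\lambda_{is}\min\{Q_i(\sigma),\lfloor\alpha s\rfloor\}.\tag{4}$$

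Put P̄ᵢ = ∑ₛ X_{is}, z̄ᵢ = ∑ₛ λ_{is}z(s) and R̄ = ∑ᵢ(Qᵢ − P̄ᵢ). The coupling constraints are

$$\sum_i\bar z_i=(n-r,H),\qquad \bar R(\sigma)\le\lfloor\alpha r\rfloor\ \text{ for all }\sigma.\tag{5}$$

If OPT > 0, an optimal anonymization shows that the program is feasible for r = OPT and some H. Call block i *undecided* if at least two of its weights are positive.

**Lemma 7** *At a vertex of (4)–(5), at most F blocks are undecided. Their points z̄ᵢ have an integer sum.*

**Proof:** The vector R̄ is nonnegative with sum r, and ⌊αr⌋ > αr/2. So at most 2 + 2/α ≤ F of the constraints (5) are tight, counting the two equations.

The variables of an undecided block are a proper convex combination of distinct solutions of (4), one for each positive weight. They can therefore move both ways in some nonzero direction without violating (4). If more than F blocks were undecided, a nontrivial combination of these directions would preserve all tight constraints in (5). This is impossible at a vertex.

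The last statement holds because (n − r, H) and the points of the other blocks are integer points. □

**The Flow:** Apply Lemma 5 to the undecided blocks. Give every block a lower size tᵢ, an upper size sᵢ and a cap hᵢ as follows.

- If λ_{is} = 1 for some s, set (tᵢ, sᵢ, hᵢ) = (s, s, ⌊αs⌋).
- If the block is undecided and z′ᵢ = (s′, h′) has h′ ≥ αk, set (tᵢ, sᵢ, hᵢ) = (⌈h′/α⌉, s′, h′).
- Otherwise set (tᵢ, sᵢ, hᵢ) = (0, 0, 0). We say that the block is *dropped*.

Put r′ = n − ∑ᵢsᵢ and h_R = ⌊αr⌋ + H − ∑ᵢhᵢ. Consider the system

$$0\le P_i(\sigma)\le\min\{Q_i(\sigma),h_i\},\qquad t_i\le|P_i|\le s_i,\qquad\sum_i\bigl(Q_i(\sigma)-P_i(\sigma)\bigr)\le h_R.\tag{6}$$

**Algorithm 1** Rounding Along the Descent

1. If every block is valid, return the data set unchanged.
2. For each guess (r, H) for which (4)–(5) is feasible:
   1. Find a vertex of (4)–(5).
   2. Round the undecided blocks by Lemma 5.
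   3. Find an integer solution of (6).
3. Return the solution of least cost.

**Theorem 5** *For all α and k, Algorithm 1 runs in polynomial time and returns an anonymization of cost at most*

$$\min\Bigl\{\frac{64A(\alpha)}{\alpha^2}\,\mathrm{OPT},\ \ \mathrm{OPT}+\frac{20(q+k)}{\alpha}\Bigr\}.$$

**Proof:** Step 1 handles OPT = 0. Otherwise fix a guess for which the program is feasible.

We first show that (6) has a real solution. By (4), P̄ᵢ has sum |z̄ᵢ| and entries at most ht(z̄ᵢ). Take Pᵢ = P̄ᵢ for a decided block and Pᵢ = 0 for a dropped block. For each other block, apply Lemma 6 to P̄ᵢ and the decomposition z̄ᵢ = z′ᵢ + Δᵢ.

In every case, the entries of P̄ᵢ − Pᵢ are at most ht(z̄ᵢ) − hᵢ. Adding these bounds to (5) gives the last constraint of (6). The system (6) places integer bounds on the entries, row sums and column sums of a matrix. A flow computation therefore finds an integer solution.

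Next we show that every integer solution is an anonymization. Each nonempty Pᵢ has size at least tᵢ ≥ k and entries at most hᵢ ≤ αtᵢ, so it is valid. For the suppressed set, note that

$$(r',h_R)=z(r)+\sum_i\bigl(\bar z_i-(s_i,h_i)\bigr).$$

A decided block contributes zero to the sum. An undecided block contributes Δᵢ, or z̄ᵢ = Δᵢ + z′ᵢ if it is dropped. Every contribution has nonnegative size, so r′ ≥ r ≥ k. By Lemma 5(a) and (c), the point (r′, h_R) has nonnegative slack. Since |R| ≥ r′, each value occurs at most h_R ≤ α|R| times in R. So R is valid.

Finally we bound the cost. It is at most n − ∑ᵢtᵢ = r + ∑ᵢ(|z̄ᵢ| − tᵢ), and only undecided blocks contribute to the last sum. For such a block, Lemma 5 gives

$$|\bar z_i|\le\Lambda+|z_i'|<\Lambda+\mathrm{ht}(z_i')/\alpha+2/\alpha.$$

The term ht(z′ᵢ)/α is less than k if the block is dropped, and at most tᵢ otherwise. So the cost is at most

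$$r+F(\Lambda+k+2/\alpha).$$

Take r = OPT. Since Λ ≤ 3q and 1/α ≤ q, the cost is at most OPT + 20(q + k)/α. Since Λ ≤ (A + 2)Fr, k ≤ r, 1/α ≤ r and F ≥ 4, it is also at most

$$r\bigl(1+3F+(A+2)F^2\bigr)\le(A+3)F^2r\le64Ar/\alpha^2.$$

There are O(n²) guesses, and each takes polynomial time. □

A positive OPT is at least max{k, 1/α}. The additive bound therefore also gives ratio 41q. Up to a constant, this extends the ratio l of [13] to all α and k.

The two sides of a unit fraction behave very differently. Fix an integer B ≥ 1 and any constant k.

- For α = 1/(ℓ + ℓ^{−B}), we have A = 1. Algorithm 1 has ratio O(ℓ²), whatever B is.
- For α = 1/(ℓ − ℓ^{−B}), we have A = ℓ^B − 1. By Theorem 1, some ratio of order ℓ^B ln ℓ is NP-hard to achieve.

The hard data sets in the second case have n ≤ 5Nq = O(ℓ^{B+2}) tuples. So for every ε > 0, taking B large makes ratio n^{1−ε} NP-hard.

### 4.2 Exact Algorithm for Bounded 1/α

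**Theorem 6** *An optimal anonymization can be found in time n^{O(1/α)} times a polynomial in the input size.*

**Proof:** Test for OPT = 0 directly. Otherwise guess r = OPT ≥ max{k, 1/α}, and put h = ⌊αr⌋. Order the sensitive values. Cut the order greedily into maximal intervals, each containing at most h tuples of an optimal suppressed set. Two consecutive intervals contain more than h of these tuples, so there are at most 2r/h + 1 ≤ 4/α + 1 intervals. Try all cuts into at most this many intervals.

Suppose block i keeps s tuples, where s = 0 or s ≥ k. The numbers that it can keep from the intervals I are exactly the integers t_I with

$$\sum_It_I=s,\qquad 0\le t_I\le\sum_{\sigma\in I}\min\{Q_i(\sigma),\lfloor\alpha s\rfloor\}.$$

Process the blocks by dynamic programming, recording the number of suppressed tuples in each interval. There are n^{O(1/α)} states and transitions. Accept a final state with r suppressed tuples in total and at most h in each interval. Every accepted state gives an anonymization, and the correct guesses lead to one. □

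## 5 Multiple Attributes and Hierarchies

Suppose the quasi-identifier has several attributes, each with a hierarchy whose leaves are the raw values. Let T be the sum of the heights of the hierarchies. As in [12], the distortion is the total number of levels by which values are generalized.

The reduction of [13, Lemma 2] applies here. In any local recoding that satisfies the model, the unchanged tuples of a block form a valid or empty set. The changed tuples form a union of classes, which is also valid or empty. Conversely, any suppressed set R can be generalized to the roots. So the least number of changed tuples is exactly OPT for the blocks of the raw data set.

Theorems 5 and 6 therefore hold unchanged for minimizing the number of changed tuples. Each changed tuple has distortion between 1 and T, so Algorithm 1 approximates the distortion within 64TA(α)/α². Our lower bounds already hold for T = 1.

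## 6 Conclusion

For general (α, k)-anonymity by suppression on one attribute, the limits of efficient local recoding depend on the arithmetic of α. Unless P = NP, the best additive error on every schedule is Θ((q + k)/α). On every schedule with k ≤ 1/α, the best ratio lies between cA(α) ln(1/α) and 64A(α)/α². In particular, such a schedule admits a ratio polynomial in 1/α exactly when A(α) is polynomially bounded in 1/α.

The exact dependence of the ratio on 1/α remains open. Our lower bounds protect many sensitive values and do not cover the model with a single sensitive value.
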